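# Black-Box Model Selection below √T under a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A master algorithm that combines $M$ bandit algorithms and sees only their rewards can be forced to pay nearly $\sqrt T$ regret, even if one of them is perfect (Pacchiano et al., 2020a). We determine what remains of this barrier in stochastic contextual bandits when the master may ask every base algorithm which action it would take.

The master is given $B$ and $D$ such that, with high probability, one base has regret at most $B+\sqrt{Dn}$ on every set of $n$ of its rounds. Let $T_\epsilon$ be the expected number of rounds in which the two best of the $K$ actions are less than $\epsilon$ apart, and let $\kappa=\min(K,M)$. Without knowing any gap, our master has regret
$$\tilde O\Big(MB+\inf_{0<\epsilon\le1}\Big\{\frac{M(D+1)}{\epsilon}+\sqrt{\kappa (D+1)T_\epsilon}\Big\}\Big).$$
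When $D>0$, this requires the good base to be deterministic and to tolerate adaptively chosen contexts. Another master drops these two conditions, has $M$ in place of $\kappa$, and extends to episodic reinforcement learning. It inherits $O(\log T)$ regret when the best action always leads by a constant.

For $D\ge1$ and $T\ge64M^2(B+D)/\kappa$, we prove a lower bound that matches up to logarithmic factors for every margin envelope. In particular, under a Tsybakov margin with exponent $\alpha$, selection with polylogarithmic $B$ and $D$ has minimax regret $\tilde\Theta\big((\kappa M^\alpha T)^{1/(2+\alpha)}\big)$ at such horizons.

## 1 Introduction

Many stochastic bandit algorithms perform far better than their worst case when the best action is usually well ahead of the others. UCB and LinUCB, for example, have polylogarithmic regret in such environments, provided that their models are correct. A user who does not know which model is correct would like to combine several algorithms and keep these fast rates.

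Agarwal et al. (2017) gave a general master for base algorithms that are stable under importance weighting. Pacchiano et al. (2020a) removed the stability requirement for i.i.d. contexts. Both masters have an overhead of order $\sqrt{MT}$. Pacchiano et al. also asked whether logarithmic regret can be inherited, and proved a lower bound of $\Omega(\sqrt T/\log T)$. Their proof compares the laws of the observed rewards only.

Later guarantees below $\sqrt T$ assume a separation between whole algorithms or whole policies. In Arora et al. (2021), only one base has access to the best arm. Pacchiano et al. (2020b) exploit misspecified bases whose regret is linear. Wei et al. (2022) and Pacchiano et al. (2022) assume a gap between the two best policies. Contextual problems need not have any such separation. A policy that errs on a small fraction of the contexts is nearly optimal, however large the gaps between actions are.

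We show that a margin between *actions* suffices if the master can read the recommendations of the bases. The horizon under the square root is then replaced by the number of near-ties. Suppose that one base has a known polylogarithmic high-probability regret bound, that contexts are i.i.d., and that $T\ge64M^2/\kappa$. The minimax regret is then as follows, up to logarithmic factors.

| Lead of the best action | Minimax regret |
|---|---|
| Arbitrary | $\sqrt{\kappa T}$ |
| Below $\epsilon$ with probability at most $(8\epsilon)^\alpha$ | $(\kappa M^\alpha T)^{1/(2+\alpha)}$ |
| Always at least $\Delta$, where $\Delta\le1/8$ | $\min\{M/\Delta,\sqrt{\kappa T}\}$ |

One master attains all three rows without knowing $\alpha$ or $\Delta$. We are not aware of the middle rate in the literature even when the bases are fixed policies. We also show that exact ties alone restore the $\sqrt T$ barrier, and that the master cannot adapt to an unknown $B$.

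Several ingredients come from earlier work. Tsybakov (2004) used margin conditions to bound disagreement by excess risk, and Perchet and Rigollet (2013) used them in nonparametric bandits. Foster et al. (2021) characterized gap-dependent regret for known function classes, and the disjoint regions in our lower bound are in the spirit of their construction. Our second master uses the estimator of EXP4 (Auer et al., 2002) and the hybrid regularizer of Bubeck et al. (2018). Its bonuses adapt those of Beygelzimer et al. (2011), Foster et al. (2020) and Dann et al. (2023). Its analysis is self-bounding, as in Wei and Luo (2018).

## 2 Problem statement

There are $T\ge2$ rounds, $K\ge2$ actions and $M\ge2$ base algorithms. Round $t$ starts with a context $x_t$, lasts $H$ steps, and ends with a reward $Y_t\in[0,1]$. The contextual bandit is the case $H=1$.

A *history* $h$ consists of the context and the actions and observations so far in the round. Given the history and the action, the next observation or the final reward has a fixed unknown law. Contexts are either i.i.d. or *adaptive*, meaning that they may depend on everything that happened in earlier rounds.

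Let $V^*(h)$ and $Q^*(h,a)$ be the optimal expected final rewards, and fix an optimal policy $\pi^*$. Define
$$\mathrm{gap}(h,a)=V^*(h)-Q^*(h,a),\qquad \Delta(h)=\min_{a\ne\pi^*(h)}\mathrm{gap}(h,a).$$
Thus $\Delta(h)=0$ at a tie. Let $\eta_\epsilon(x)$ be the probability that $\pi^*$, started at $x$, meets a history with $\Delta(h)<\epsilon$. The expected number of near-ties and the regret are
$$T_\epsilon=\mathbb E\sum_{t=1}^T\eta_\epsilon(x_t),\qquad R(T)=\mathbb E\sum_{t=1}^T\big(V^*(x_t)-Y_t\big).$$
We write $r(x,\pi)=V^*(x)-V^\pi(x)$, and $G_t$ for the sum of the gaps of the actions played in round $t$.

Base algorithm $\mathcal B_i$ maps its stored data, the context and fresh random bits to a deterministic policy $\pi_{t,i}$. The master may evaluate $\pi_{t,i}$ at any history. The stored data change only when the master *updates* the base with a completed round. We put
$$r_{t,i}=r(x_t,\pi_{t,i}),\qquad \delta=\frac1{HMT^2},\qquad L=\log(e/\delta),\qquad \kappa=\min(K,M).$$

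**Definition 2.1 (Uniform boundedness).** Let $U\ge0$ be nondecreasing. A base is *uniformly $U$-bounded* if, when it runs alone, with probability at least $1-\delta$,
$$\sum_{t\in S}G_t\le U(|S|)\quad\text{for all }S\subseteq[T].$$
If the environment has i.i.d. contexts, we require this for those contexts. Otherwise we require it for every adaptive context process.

Pacchiano et al. (2020a) ask for such a bound on prefixes only. The version for all subsets is a form of the uniform-PAC property of Dann et al. (2017). Section 6 shows that every high-probability regret bound gives a constant $U$. It also shows that UCB and LinUCB admit $U(n)=\sqrt{Dn}$ with $D$ independent of the gaps.

**Assumption A1.** The master knows $T$ and $U$. Some base $\mathcal B_\star$, whose index is unknown, is uniformly $U$-bounded. Nothing is assumed about the other bases.

## 3 Two master algorithms

### 3.1 Elimination on contested rounds

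A round on which two bases agree adds noise to their comparison and carries no information about which is better. The first master leaves such rounds out. Below, $S_{ij}$ is the lead of base $i$ over base $j$ on the $N_{ij}$ rounds that they have contested.

**Algorithm 1.** Start with all bases active and all $S_{ij}=N_{ij}=0$. In each round:

1. Draw $i=I_t$ uniformly from the active bases. Play $\pi_{t,i}$ and update $\mathcal B_i$ only.
2. Find each active $j$ whose policy differs from $\pi_{t,i}$ at some history visited in this round. For each such $j$, add $1$ to $N_{ij}$ and $N_{ji}$, add $Y_t$ to $S_{ij}$, and subtract $Y_t$ from $S_{ji}$.
3. While two active bases $j,k$ satisfy $S_{jk}>U(N_{jk})+2\sqrt{LN_{jk}}+L$, deactivate $k$.

### 3.2 A hybrid master for few actions

Now let $H=1$ and $U(n)=B+\sqrt{Dn}$. When $K<M$, one reward can be informative about many bases. The second master exploits this by mirror ascent on
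$$\Omega=\Big\{P:\ \sum_iP_i=1,\ P_i\ge\frac1{MT}\Big\}.$$
Let $\mathrm{Br}$ be the Bregman divergence of $\sum_i\phi(P_i)$, where
$$\phi(p)=p\log p-\frac1M\log p,\qquad \omega(p):=\frac1{\phi''(p)}=\frac{Mp^2}{1+Mp}\le\min(p,Mp^2).$$
The bound $\omega(p)\le p$ will control near-ties, and $\omega(p)\le Mp^2$ will control the other rounds.

**Algorithm 2.** Set $\Gamma=32DL+24$ and $\lambda_1=32MB+4M+\sqrt{8M\Gamma}$. Epoch $e$ uses $\lambda=\lambda_e=2^{e-1}\lambda_1$. It starts with uniform $P_t$ and with $\rho_{t-1,i}$ reset to $0$. In each round:

1. Collect the recommendations $a_{t,i}=\pi_{t,i}(x_t)$. Draw $I_t\sim P_t$ and play $a_{t,I_t}$.
2. Let $Z_{t,i}=\mathbf 1\{a_{t,i}=a_{t,I_t}\}$. If $D=0$, update $\mathcal B_{I_t}$ only. If $D>0$, update every base with $Z_{t,i}=1$.
3. Compute
$$q_{t,i}=\sum_{j:\,a_{t,j}=a_{t,i}}P_{t,j},\qquad o_{t,i}=\frac1{q_{t,i}}-1,\qquad \rho_{t,i}=\max\Big(\rho_{t-1,i},\frac1{P_{t,i}}\Big).$$
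4. Form an estimate and two bonuses:
$$\hat g_{t,i}=Y_t\Big(\frac{Z_{t,i}}{q_{t,i}}-1\Big),\qquad b_{t,i}=\frac{\lambda(\rho_{t,i}-\rho_{t-1,i})}{8M},\qquad c_{t,i}=\frac{\Gamma}{\lambda}\frac{\omega(P_{t,i})}{P_{t,i}}o_{t,i}.$$
5. Set $P_{t+1}=\arg\max_{P\in\Omega}\{\langle P,\hat g_t+b_t+c_t\rangle-\lambda\,\mathrm{Br}(P,P_t)\}$.
6. Let $z_t=\sum_i\omega(P_{t,i})o_{t,i}$. End the epoch if its sum of $z_t$ has reached $\lambda^2L/\Gamma$.

Neither master restarts a base or sends it importance-weighted rewards.

## 4 Regret Analysis

### 4.1 Margin and disagreement

**Lemma 4.1.** Fix a context $x$ and a deterministic policy $\pi$. Let $W$ be the final reward plus the gaps incurred from history $h$ onward. For all integers $k\ge1$,
$$\mathbb E[W\mid h]=V^*(h),\qquad \mathbb E[W^k\mid h]\le k!,\qquad \mathbb EG=r(x,\pi),\qquad \mathbb EG^k\le k!\,r(x,\pi).$$

*Proof.* Each gap is the expected one-step decrease of $V^*$, and $V^*$ equals $Y$ at the end of the round. The two identities follow by telescoping.

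Hence $W$ and $G$ are sums of nonnegative adapted terms $X_j$ with $\mathbb E[\sum_{l\ge j}X_l\mid\mathcal F_j]\le1$. We have
$$\Big(\sum_jX_j\Big)^k\le k!\sum_{j_1\le\dots\le j_k}X_{j_1}\cdots X_{j_k}.$$
As in Khasminskii's lemma, conditioning removes the last $k-1$ factors one at a time and leaves $k!\,\mathbb E\sum_jX_j$. ∎

Two policies *split* at the first history where they choose different actions. Until the split, or for the whole round if there is none, they generate the same law.

**Lemma 4.2.** Under $\pi$, we have $\mathbb P(G>0)\le\eta_\epsilon(x)+r(x,\pi)/\epsilon$. Two policies $\pi,\pi'$ split with probability at most $2\eta_\epsilon(x)+(r(x,\pi)+r(x,\pi'))/\epsilon$.

*Proof.* Let $d(\pi)$ be the probability that $\pi$ splits from $\pi^*$. A split at a history with $\Delta(h)<\epsilon$ has probability at most $\eta_\epsilon(x)$. Any other split forces $G\ge\epsilon$. So $d(\pi)\le\eta_\epsilon(x)+r(x,\pi)/\epsilon$ by Markov's inequality.

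The event $G>0$ requires a split from $\pi^*$. Where $\pi$ and $\pi'$ split, at least one of them differs from $\pi^*$, so this has probability at most $d(\pi)+d(\pi')$. ∎

**Lemma 4.3.** Under A1, Algorithm 1 deactivates $\mathcal B_\star$ with probability at most $2/T$.

The proof is in Appendix A.

### 4.2 Regret decomposition

For Algorithm 2 we use the decomposition of Agarwal et al. (2017):
$$R(T)=\underbrace{R(T)-\mathbb E\sum_tr_{t,\star}}_{\mathrm I}+\underbrace{\mathbb E\sum_tr_{t,\star}}_{\mathrm{II}}.$$

**Assumption A2.** We have $H=1$ and $U(n)=B+\sqrt{Dn}$. If $D>0$, then $\mathcal B_\star$ is deterministic and uniformly $U$-bounded for every adaptive context process.

Let $\Lambda=\frac12\mathbb E\sum_t(b_{t,\star}+c_{t,\star})$. Sums over $e$ range over the epochs that contain at least one round.

**Lemma 4.4.** $\ \mathrm I\le1-\Lambda+\frac72L\,\mathbb E\sum_e\lambda_e$.

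**Lemma 4.5.** Under A1 and A2, for every $\epsilon>0$,
$$\mathrm{II}\le1+\Lambda+B+\sqrt{D(T_\epsilon+R(T)/\epsilon)}+\mathbb E\sum_e1.$$

Both proofs are in Appendix B. The term $\Lambda$ pays for the updates that the good base misses, and it cancels in the sum.

### 4.3 Main results

**Theorem 4.6.** Assume A1, and let $\bar U(n)=U(n)+2\sqrt{Ln}+L+1$. For any $H$ and every $\epsilon>0$, Algorithm 1 satisfies
$$R(T)\le6M\max_{0\le n\le T}\Big\{\bar U(n)-\frac{\epsilon n}4\Big\}+3\epsilon T_\epsilon+2 .$$
If $U(n)=B+\sqrt{Dn}$, then for every $\epsilon\in(0,1]$,
$$R(T)=O\Big(MB+\frac{M(D+L)}\epsilon+\sqrt{M(D+L)T_\epsilon}\Big).$$

*Proof.* Call the maximum $A$. Let $m_t$ be the number of active bases in round $t$, and let $\tau_i\le T$ be the last round in which both $i$ and $\star$ are active. The event $t\le\tau_i$ is determined before round $t$. Put
$$R_i=\mathbb E\sum_{t\le\tau_i}\frac{r_{t,i}}{m_t},\qquad R_i'=\mathbb E\sum_{t\le\tau_i}\frac{r_{t,\star}}{m_t},\qquad \Theta_i=\mathbb E\sum_{t\le\tau_i}\frac{\eta_\epsilon(x_t)}{m_t}.$$
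Then $\sum_i\Theta_i\le T_\epsilon$. By Lemma 4.3, $R(T)\le2+\sum_iR_i$.

*The good base.* Let $n_i$ count the rounds $t\le\tau_i$ with $I_t=\star$ and $G_t>0$. By Lemma 4.1, $R_i'$ is the expected sum of $G_t$ over these rounds. By Lemma 4.2, $\mathbb En_i\le\Theta_i+R_i'/\epsilon$. Hence A1 gives
$$R_i'\le\mathbb EU(n_i)+\delta HT\le\mathbb E\bar U(n_i)\le A+\tfrac14(\epsilon\Theta_i+R_i').$$
So $R_i'\le(4A+\epsilon\Theta_i)/3$.

*The other bases.* Let $i\ne\star$ and $t\le\tau_i$. Rounds without a split have the same law under both policies. The increment of $S_{\star i}$ therefore has conditional mean $(r_{t,i}-r_{t,\star})/m_t$. The increment of $N_{\star i}$ has conditional mean $2/m_t$ times the probability of a split. After round $\tau_i$, Lemma 4.2 thus gives
$$\mathbb ES_{\star i}=R_i-R_i',\qquad \mathbb EN_{\star i}\le4\Theta_i+2(R_i+R_i')/\epsilon.$$
Base $i$ was active at the start of round $\tau_i$, so $S_{\star i}\le\bar U(N_{\star i})\le A+\epsilon N_{\star i}/4$ at its end. Taking expectations,
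$$R_i-R_i'\le A+\epsilon\Theta_i+\tfrac12(R_i+R_i').$$
This yields $R_i\le6A+3\epsilon\Theta_i$. The same bound holds for $i=\star$, since $R_\star=R_\star'$. Summing over $i$ proves the first claim.

For $U(n)=B+\sqrt{Dn}$ and $\epsilon\le1$, we have $A=O(B+(D+L)/\epsilon)$. The second claim follows by applying the first at $\min\{\epsilon,\sqrt{M(D+L)/T_\epsilon}\}$, since $T_\epsilon$ is nondecreasing in $\epsilon$. ∎

**Theorem 4.7.** Assume A1 and A2, and let $\bar D=DL^2+L$. For every $\epsilon\in(0,1]$, Algorithm 2 satisfies
$$R(T)=O\Big(MBL+\frac{M\bar D}\epsilon+\sqrt{\kappa\bar D\,T_\epsilon}\Big).$$

*Proof.* We bound $z_t$ in two ways. First, $z_t\le\sum_iP_{t,i}o_{t,i}$. This sum is one less than the number of distinct recommendations, so $z_t\le\kappa$.

Second, $\omega(p)\le Mp^2$ and $P_{t,i}\le q_{t,i}$ give
$$z_t\le M\sum_iP_{t,i}(1-q_{t,i}).$$
This sum is the probability that two independent draws from $P_t$ recommend different actions. It is at most twice the probability that the master does not play $\pi^*(x_t)$. When $\Delta(x_t)\ge\epsilon$, the latter probability is at most $\sum_iP_{t,i}r_{t,i}/\epsilon$.

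Using the first bound on near-ties and the second elsewhere,
$$\mathbb E\sum_tz_t\le\kappa T_\epsilon+2MR(T)/\epsilon.$$
The doubling rule gives $\sum_e\lambda_e\le2\lambda_1+4\sqrt{\Gamma\sum_tz_t/L}$. Add Lemmas 4.4 and 4.5, and use $1\le L\lambda_e/2$, $D\le\Gamma L$ and Jensen's inequality:
$$R(T)\le2+B+8L\lambda_1+17\sqrt{\Gamma L\big(\kappa T_\epsilon+2MR(T)/\epsilon\big)}.$$
We have $\Gamma L=O(\bar D)$ and $L\lambda_1=O(MBL+M\bar D)$. Solving for $R(T)$ finishes the proof. ∎

## 5 Lower bound

In this section $H=1$ and contexts are i.i.d. A *margin envelope* is a nondecreasing function $F:(0,1]\to[0,1]$ with $F(u)=1$ for $u>1/8$. An environment *obeys* $F$ if $\mathbb P(\Delta(x)<u)\le F(u)$ for all $u$. Define
$$\Psi_F(D)=\inf_{0<u\le1}\Big\{\frac{MD}u+\sqrt{\kappa DT\,F(u)}\Big\}.$$

**Theorem 5.1.** Let $F$ be any margin envelope.

(a) Let $B\ge0$, $D\ge1$ and $T\ge64M^2(B+D)/\kappa$. There are $M$ deterministic bases and a family of environments obeying $F$, each satisfying A1 and A2, such that every learner has regret at least $(MB+\Psi_F(D))/576$ in one of them.

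(b) Let $T\ge64M^2/\kappa$. There are $M$ fixed policies and a family of Bernoulli environments obeying $F$, in each of which one of the policies is optimal, such that every learner has regret at least $\Psi_F(1)/576$ in one of them.

The learner is unrestricted. It may read the code of the bases, simulate them, or ignore them.

*Proof sketch; the full proof is in Appendix C.* Each base suspects that one action is better than a default action on one region of contexts. The learner must either pay to test every suspicion or risk missing a true one. In (a), the rewards are not Bernoulli. They carry shares of a secret (Shamir, 1979), so that a partial test reveals nothing.

In the range of (a), Theorem 4.7 is therefore optimal up to a factor $O(L^2)$. If also $K\ge M$ and $D\ge L$, Theorem 4.6 is optimal up to an absolute constant.

The next result, also proved in Appendix C, explains why ties count toward $T_\epsilon$ and why the master is given $U$.

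**Proposition 5.2.**

(a) Let $K=M=2$. Every learner has regret at least $\sqrt T/32$ in some environment where all gaps lie in $\{0,1/4\}$ and one of two fixed policies is optimal.

(b) For every integer $B\ge1$, there are $M$ bases and a family of environments with $\Delta(x)\ge1/8$ everywhere, with the following properties. In one environment $\nu_0$, a base has zero regret. In each of the others, a base is uniformly $B$-bounded. Any learner with regret below $(M-1)B/16$ in $\nu_0$ has regret at least $\kappa T/(256M)$ in another member.

## 6 Applications

### 6.1 Inheriting logarithmic regret

Suppose that a base running alone satisfies $\sum_tr(x_t,\pi_t)\le B_0$ with probability $1-\delta/2$. Lemma 4.1 gives $\mathbb Ee^{G/2}\le1+r(x,\pi)$. So $\exp\sum_t(G_t/2-r(x_t,\pi_t))$ is a supermartingale. By Markov's inequality, the base is uniformly bounded by the constant $2B_0+2L$. Theorem 4.6 now gives the following.

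**Corollary 6.1.** Suppose that such a $B_0$ is known, and that the optimal action leads by at least $\Delta\in(0,1]$ at every history visited by $\pi^*$. Then Algorithm 1 has regret $O(MB_0+ML/\Delta)$.

The overhead does not depend on the numbers of contexts, states or actions, and it depends on $H$ only through $L$. In the lower-bound instance of Pacchiano et al. (2020a), $B_0=0$ and $\Delta=1/4$, so the regret is $O(\log T)$.

### 6.2 UCB and LinUCB with an unknown gap

A gap-dependent $B_0$ is usually unknown. By the Cauchy–Schwarz inequality, however, a bound $\sum_tG_t^2\le D$ gives $U(n)=\sqrt{Dn}$.

If the mean rewards do not depend on the context, run UCB with width $\sqrt{\ell/(2n)}$, where $\ell=\log(2KT/\delta)$. With probability $1-\delta$, it plays each action of gap $g$ at most $1+2\ell/g^2$ times. So $D=K(1+2\ell)$ suffices.

If the means are linear, with features and parameter in the unit ball of $\mathbb R^d$, run LinUCB. Let $w_t$ be the norm of the chosen feature in the inverse regularized design matrix. Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011), together with optimism, give $G_t^2=O(dL)\min(1,w_t^2)$ with probability $1-\delta$, and $\sum_t\min(1,w_t^2)=O(dL)$. So $D=O(d^2L^2)$ suffices.

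**Corollary 6.2.** Let $K\le T$, and suppose that at least one of these two models is correct. Algorithm 1, with a suitable $D=O(KL+d^2L^2)$, has regret $O(D/\epsilon+\sqrt{DT_\epsilon})$ for all $\epsilon\in(0,1]$ simultaneously.

This needs no knowledge of the gap and no eigenvalue condition, and the contexts may be adaptive.

### 6.3 Tsybakov margins

Let $F(u)=\min\{1,(8u)^\alpha\}$ and $T\ge64M^2D/\kappa$. Balancing the two terms of $\Psi_F$ gives
$$\Psi_F(D)=\Theta\big((\kappa M^\alpha D^{1+\alpha}T)^{1/(2+\alpha)}\big).$$
Theorems 4.7 and 5.1(b) then give the middle row of the table in Section 1. The other rows follow from $F\equiv1$ and $F(u)=\mathbf 1\{u>\Delta\}$. For $\alpha=1$, selection costs $\tilde\Theta((\kappa MT)^{1/3})$.

## 7 Conclusions

When a master can read the recommendations of its bases and knows a uniform regret bound for one of them, the cost of model selection is governed by the number of near-ties. For contextual bandits with bounds of the form $B+\sqrt{Dn}$, we determined this cost up to logarithmic factors, in the range of Theorem 5.1.

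Two questions remain open. A factor $L^2$ separates the upper and lower bounds when $K<M$. Also, for $D>0$, we obtain $\kappa$ in place of $M$ only when the good base is deterministic and tolerates adaptive contexts.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- R. Arora, T. Marinov, M. Mohri. Corralling stochastic bandit algorithms. AISTATS, 2021.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
- C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. NIPS, 2017.
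- C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.
- A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári. Model selection in contextual stochastic bandit problems. arXiv:2003.01704, March 2020a.
- A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020b.
- A. Pacchiano, C. Dann, C. Gentile. Best of both worlds model selection. NeurIPS, 2022.
- V. Perchet, P. Rigollet. The multi-armed bandit problem with covariates. Ann. Statist., 2013.
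- A. Shamir. How to share a secret. Commun. ACM, 1979.
- A. Tsybakov. Optimal aggregation of classifiers in statistical learning. Ann. Statist., 2004.
- C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT, 2022.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.

## A Proof of Lemma 4.3

Given the past, $I_t$ is independent of the context and of the fresh bits of the bases. The rounds given to $\mathcal B_\star$ thus form an initial part of an ordinary run of $\mathcal B_\star$. Their contexts are i.i.d. if those of the environment are. So the bound of Definition 2.1 holds on these rounds with probability at least $1-\delta$.

Fix $j\ne\star$. On a round counted by $N_{j\star}$, let $\sigma_t=1$ if $I_t=j$ and $\sigma_t=-1$ if $I_t=\star$. Let $W_t$ be the variable of Lemma 4.1, started at the history $h$ where the two policies split.

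Condition on the past, the two policies, the event that the round is counted, and $h$. Both bases are equally likely to be drawn, and $h$ has the same law under both. Hence $\sigma_t$ is a uniform sign. By Lemma 4.1, $\sigma_tW_t$ has mean zero, and for $0<s<1$,
$$\mathbb Ee^{s\sigma_tW_t}\le1+\sum_{k\ge2}s^k\le\exp\frac{s^2}{1-s}.$$
Thus $\exp\big(s\sum\sigma_tW_t-N_{j\star}s^2/(1-s)\big)$ is a supermartingale, where the sum is over counted rounds.

For each $n\le T$, apply Ville's inequality with $s=\sqrt L/(\sqrt n+\sqrt L)$. Take a union bound over $n$ and $j$. Except with probability $MTe^{-L}\le1/T$, at all times
$$\sum\sigma_tW_t\le2\sqrt{LN_{j\star}}+L.$$
Since $0\le W_t-Y_t\le G_t$, on both good events,
$$S_{j\star}=\sum\sigma_tY_t\le\sum\sigma_tW_t+\sum_{t:\,\sigma_t=-1}G_t\le2\sqrt{LN_{j\star}}+L+U(N_{j\star}).$$
So $\mathcal B_\star$ stays active with probability at least $1-\delta-1/T$. ∎

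## B Proofs for Algorithm 2

Write $\mathbb E_t$ for expectation given the past, $x_t$ and the recommendations. Direct computation gives
$$\langle P_t,\hat g_t\rangle=0,\qquad \mathbb E_t\hat g_{t,i}=\sum_jP_{t,j}r_{t,j}-r_{t,i},\qquad \mathbb E_t\hat g_{t,i}^2\le o_{t,i}.\tag{1}$$

### B.1 Proof of Lemma 4.4

*One step.* Let $g_t=\hat g_t+b_t+c_t$. Since $\lambda\ge4M$ and $\lambda^2\ge8M\Gamma$,
$$P_{t,i}\hat g_{t,i}\le1\le\frac\lambda{4M},\qquad P_{t,i}b_{t,i}\le\frac\lambda{8M},\qquad P_{t,i}c_{t,i}\le\frac\Gamma\lambda\le\frac\lambda{8M}.\tag{2}$$
Fix a coordinate and write $p=P_{t,i}$ and $g=g_{t,i}$. Consider the concave function
$$y\mapsto(y-p)g-\lambda\big(\phi(y)-\phi(p)-\phi'(p)(y-p)\big).$$
Its derivative at $2p$ is at most $g-\lambda/(2Mp)$, which is nonpositive by (2). On $(0,2p]$ we have $\phi''\ge1/(4\omega(p))$. Its supremum is therefore at most $2\omega(p)g^2/\lambda$.

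By (2), $\omega(p)b_{t,i}^2\le Mp^2b_{t,i}^2\le\lambda pb_{t,i}/8$, and likewise for $c_{t,i}$. Using $g^2\le3(\hat g^2+b^2+c^2)$ and summing over coordinates,
$$\langle P_{t+1}-P_t,g_t\rangle-\lambda\,\mathrm{Br}(P_{t+1},P_t)\le\frac6\lambda\sum_i\omega(P_{t,i})\hat g_{t,i}^2+\frac34\langle P_t,b_t+c_t\rangle.$$

*One epoch.* Let $u=(1-1/T)e_\star+\mathbf 1/(MT)\in\Omega$. Its divergence from the uniform distribution is at most $\log(MT)\le L$. The optimality of $P_{t+1}$ gives
$$\langle u-P_{t+1},g_t\rangle\le\lambda\big(\mathrm{Br}(u,P_t)-\mathrm{Br}(u,P_{t+1})-\mathrm{Br}(P_{t+1},P_t)\big).$$
Add the last two displays and sum over the epoch. The bonuses are nonnegative and $u_\star\ge1/2$, so
$$\sum_t\langle u,\hat g_t\rangle+\frac12\sum_t(b_{t,\star}+c_{t,\star})\le\lambda L+\frac74\sum_t\langle P_t,b_t+c_t\rangle+\frac6\lambda\sum_{t,i}\omega(P_{t,i})\hat g_{t,i}^2.\tag{3}$$

We have $P_{t,i}b_{t,i}=\frac{\lambda}{8M}(1-\rho_{t-1,i}/\rho_{t,i})$. The bracket equals $1$ in the first round of the epoch, and afterwards it is at most $\log(\rho_{t,i}/\rho_{t-1,i})$. Since $M\le\rho_{t,i}\le MT$, it follows that $\sum_t\langle P_t,b_t\rangle\le\lambda L/8$. Also, $\langle P_t,c_t\rangle=\Gamma z_t/\lambda$.

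*All epochs.* Sum (3) over epochs and take expectations. The value of $\lambda$ is fixed before each round, so (1) applies. The left side is at least $\mathrm I-1+\Lambda$. Since $\frac74\Gamma+6\le2\Gamma$, the right side is at most
$$\mathbb E\sum_e\Big(\frac{39}{32}\lambda_eL+\frac{2\Gamma}{\lambda_e}\sum_{t\in e}z_t\Big).$$
Finally, $\Gamma z_t\le\Gamma M\le\lambda_e^2/8$, so the stopping rule gives $\Gamma\sum_{t\in e}z_t\le\lambda_e^2(L+1/8)$. Each summand is thus at most $\frac72\lambda_eL$. ∎

### B.2 Proof of Lemma 4.5

Let $S$ be the set of rounds in which $\mathcal B_\star$ is updated. For a given epoch, let $\rho\in[M,MT]$ be the last value of $\rho_{t,\star}$. Over that epoch,
$$\frac12\sum_tb_{t,\star}=\frac{\lambda\rho}{16M},\qquad B\rho\le\frac{\lambda\rho}{32M}.\tag{4}$$

*Case $D=0$.* The distribution $P_t$ depends only on the past. As in Appendix A, the bound of Definition 2.1 holds on $S$ with probability at least $1-\delta$. We have
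$$\mathrm{II}=\mathbb E\sum_{t\in S}\frac{G_t}{P_{t,\star}}.$$
The failure event contributes at most $\delta MT^2=1$. Otherwise each epoch contributes at most $B\rho$. By (4), $\mathrm{II}\le1+\Lambda$.

*Case $D>0$.* Membership of $t$ in $S$ is decided before the reward is drawn, and $\mathcal B_\star$ is deterministic. Its data therefore form an ordinary run on an adaptive context process, namely one that simulates the master and skips the rounds outside $S$. By A2, the bound of Definition 2.1 holds on $S$ with probability at least $1-\delta$.

Write $o_t=o_{t,\star}$. Then
$$\mathrm{II}=\mathbb E\sum_{t\in S}G_t(1+o_t).$$
The failure event again contributes at most $1$. We bound the two parts of the sum on its complement.

Let $n_+$ count the rounds with $G_t>0$. Then $\sum_{t\in S}G_t\le B+\sqrt{Dn_+}$, and $\mathbb En_+\le T_\epsilon+R(T)/\epsilon$ by Lemma 4.2.

Next let $S'$ be the part of $S$ in one epoch, and let $n(y)=|\{t\in S':o_t>y\}|$. Since $o_t\le\rho$,
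$$\sum_{t\in S'}G_to_t=\int_0^\rho\sum_{t\in S':\,o_t>y}G_t\,dy\le1+B\rho+\sqrt D\int_{1/T}^\rho\sqrt{n(y)}\,dy.$$
By the Cauchy–Schwarz inequality, the last integral is at most
$$\Big(\log(\rho T)\int_0^\infty y\,n(y)\,dy\Big)^{1/2}\le\Big(L\sum_{t\in S'}o_t^2\Big)^{1/2}.$$
Put $k_t=\omega(P_{t,\star})/P_{t,\star}$. Then $k_t\ge1/(1+\rho/M)\ge M/(2\rho)$. By the AM–GM inequality,
$$\Big(DL\sum_{t\in S'}o_t^2\Big)^{1/2}\le\frac{\lambda\rho}{32M}+\frac{16DL}\lambda\sum_{t\in S'}k_to_t^2.$$
Now $\mathbb E_t[Z_{t,\star}o_t^2]\le o_t$ and $16DL\le\Gamma/2$. So the last term, summed over epochs, has expectation at most $\frac12\mathbb E\sum_tc_{t,\star}$. By (4), the terms containing $\rho$ sum to at most $\frac12\sum_tb_{t,\star}$. Collecting the bounds and applying Jensen's inequality to $\sqrt{Dn_+}$ proves the lemma. ∎

## C Proofs of the lower bounds

### C.1 The construction

Fix $\epsilon\in(0,1/8]$ and $p\in(0,1]$. Let $J=\lceil(M-1)/(\kappa-1)\rceil$, so that $J\le4M/\kappa$. Each context has a *region* $j$. It equals $0$ with probability $1-p$, and each of $1,\dots,J$ with probability $p/J$.

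Number the actions $0,\dots,K-1$. Choose $M-1$ distinct *cells* $(j_i,a_i)$ with $j_i\ge1$ and $1\le a_i<\kappa$. Let $N_i$ count the plays of action $a_i$ in region $j_i$.

The *advantage* of an action is its mean reward minus that of action $0$. In the null environment $\nu_0$, every nonzero action has advantage $-1/8$ in region $0$ and $-\epsilon$ elsewhere.

**Lemma C.1.** For every integer $n\ge1$, there are $M$ deterministic bases and a family of environments containing $\nu_0$ with the following properties.

1. In each environment, $\Delta(x)\ge\epsilon$ everywhere, and $\Delta(x)=1/8$ in region $0$.
2. In $\nu_0$, one base has zero regret. In each other environment, one base is uniformly bounded by $k\mapsto3\epsilon\min(k,2n)$ for all adaptive contexts.
3. Every learner has regret at least $(M-1)\epsilon n/2$ in $\nu_0$, or at least $\epsilon p\kappa T/(32M)$ in another environment.

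*Proof.* Take a finite field $\mathbb F$ of characteristic two, so large that $2\max(n,T)$ uniform points are distinct with probability at least $1-\delta$. Fix a balanced map $s:\mathbb F\to\{\pm1\}$ and an injection $\chi:\mathbb F^2\to(0,1/4)$.

A context is a pair $(j,y)$, with $y$ uniform in $\mathbb F$ and independent of $j$. An action of advantage $\gamma\in[-3/8,1/8]$ pays
$$Y=\frac\beta2+\frac14+\zeta\,\chi(u,w).$$
Here $\beta$ is Bernoulli with mean $3/4+2\gamma$, $\zeta$ is a uniform sign, and $u,w$ are uniform in $\mathbb F$, all independent. Then $Y\in[0,1]$, its mean is $5/8+\gamma$, and it determines $(u,w)$. This completes the definition of $\nu_0$.

For each cell $i$ and each polynomial $\theta$ of degree less than $2n$, the environment $\nu_{i,\theta}$ differs from $\nu_0$ only in cell $i$. There the advantage is $-\epsilon+2\epsilon\,s(\theta(y))$, and $w=\theta(u)$. Property 1 is immediate.

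Base $M$ always plays $0$. Base $i<M$ plays $0$ outside region $j_i$. It plays $a_i$ on its first $2n$ visits to that region and interpolates a polynomial $\hat\theta$ through the pairs $(u,w)$, with an arbitrary default if the points $u$ are not distinct. On later visits it plays $a_i$ if $s(\hat\theta(y))=1$, and $0$ otherwise.

In $\nu_{i,\theta}$, the $2n$ points $u$ are distinct with probability at least $1-\delta$, whatever the contexts are. Then $\hat\theta=\theta$, and base $i$ makes at most $2n$ mistakes, each of gap at most $3\epsilon$. This proves property 2.

For property 3, suppose first that $\mathbb P_0(N_i\ge n)\ge1/2$ for all $i$. Then the regret in $\nu_0$ is at least $(M-1)\epsilon n/2$.

Otherwise fix $i$ with $\mathbb P_0(N_i<n)>1/2$, and draw $\theta$ uniformly. Draw all the points $y_t,u_t$ in advance, and let $E$ be the event that these $2T$ points are distinct. Then $\mathbb P(E)\ge3/4$. Let $E_t$ be the event that cell $i$ is played fewer than $n$ times before round $t$.

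The values of $\theta$ at any $2n$ distinct points are independent and uniform, even if the points are chosen adaptively. On $E$, each play of cell $i$ uses two new values. So the first $n$ plays have the same law as in $\nu_0$, and
$$\mathbb P(E\cap E_t)=\mathbb P_0(E\cap E_t)\ge1/4.$$

On $E\cap E_t$, the sign $s(\theta(y_t))$ is uniform given the learner's observations and its current action. In region $j_i$, the best advantage then has conditional mean $\epsilon/2$, while that of the chosen action has conditional mean at most $0$. The region of round $t$ is independent of $E\cap E_t$. The regret averaged over $\theta$ is therefore at least
$$T\cdot\frac14\cdot\frac pJ\cdot\frac\epsilon2\ge\frac{\epsilon p\kappa T}{32M}.\qquad∎$$

### C.2 Proof of Theorem 5.1

Set
$$\epsilon=\inf\{u:\ \kappa Tu^2F(u)\ge M^2D\},\qquad p=\frac{M^2D}{\kappa T\epsilon^2}.$$
The condition on $T$ gives $\epsilon\le1/8$. Since $F\le1$, we have $\epsilon>0$ and $p\le1$. By monotonicity, $F(u)\ge p$ for all $u>\epsilon$. So every environment with property 1 obeys $F$. Letting $u\uparrow\epsilon$ in the definition of $\Psi_F$ gives $\Psi_F(D)\le2MD/\epsilon$.

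*(a)* Apply Lemma C.1 with $n=\lfloor D/(18\epsilon^2)\rfloor\ge D/(36\epsilon^2)$. Then $3\epsilon\min(k,2n)\le\sqrt{Dk}$, so A1 and A2 hold. In some environment the regret is at least
$$\min\Big\{\frac{MD}{144\epsilon},\frac{MD}{32\epsilon}\Big\}\ge\frac{\Psi_F(D)}{288}.$$
This suffices if $MB\le\Psi_F(D)$.

Otherwise $B>1$, because $\Psi_F(D)\ge M$. Apply the lemma instead with $\epsilon=1/8$, $p=1$ and $n=\lfloor B\rfloor$. These environments obey every envelope, and their good base is uniformly $B$-bounded. In one of them the regret is at least $\min\{MB/64,\ \kappa T/(256M)\}=MB/64$, which suffices.

*(b)* Take $D=1$ in the choice of $\epsilon$ and $p$. Use the same regions and cells with Bernoulli rewards, where action $0$ has mean $1/2$. Environment $\nu_i$ changes the advantage in cell $i$ from $-\epsilon$ to $\epsilon$. The $M$ policies are the optimal policies of $\nu_0,\dots,\nu_{M-1}$.

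If $\mathbb E_0N_i\ge1/(144\epsilon^2)$ for all $i$, the regret in $\nu_0$ is at least $M/(288\epsilon)$.

Otherwise take an $i$ for which this fails. Each play of cell $i$ contributes at most $18\epsilon^2$ to the relative entropy of $\mathbb P_0$ from $\mathbb P_i$. By Pinsker's inequality, their total variation distance is at most $1/4$.

The number $V$ of visits to region $j_i$ is binomial with mean $v=Tp/J\ge M/(4\epsilon^2)\ge32$. By the Chebyshev and Markov inequalities,
$$\mathbb P_0(V\ge v/2,\ N_i\le v/4)\ge1-\tfrac18-\tfrac1{18}\ge\tfrac34.$$
Under $\nu_i$ this event has probability at least $1/2$, so the regret is at least $\epsilon v/8\ge M/(32\epsilon)$. In both cases it is at least $\Psi_F(1)/576$. ∎

### C.3 Proof of Proposition 5.2

*(a)* Use the two constant policies. Let contexts be uniform on a finite set so large that $T$ draws are distinct with probability at least $1/2$. Rewards are Bernoulli. One action, chosen uniformly, has mean $1/2$ everywhere. Independently at each context, the other action has mean $1/4$ with probability $1/\sqrt T$, and mean $1/2$ otherwise.

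Given distinct contexts, the learner faces a two-armed bandit with means $1/2$ and $1/2-1/(4\sqrt T)$. The relative entropy between the two assignments of arms is at most $1/3$ over all $T$ rounds. By Pinsker's inequality, the learner picks the worse arm with probability at least $1/4$ in every round. Its average regret is thus at least $\frac12\cdot\frac T4\cdot\frac1{4\sqrt T}=\sqrt T/32$.

*(b)* Apply Lemma C.1 with $\epsilon=1/8$, $p=1$ and $n=B$. ∎
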